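# How Many Inducing Points Does Hyperparameter Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse variational Gaussian processes learn their hyperparameters by maximising an evidence lower bound (ELBO). The resulting bias is well documented, but the number of inducing points needed to remove it has remained open. We determine this number for Matérn regression with smoothness $\nu$ and $N$ noisy observations on $[0,1]^d$. Let $D=N^{d/(2\nu+d)}$. With $M\gg D$ space-filling inducing points, which may be trained on the labels, the ELBO underestimates the signal scale by a relative amount of exact order $(D/M)^{2\nu/d}$. It matches exact maximum likelihood for this parameter if and only if $M\gg D^{1+d/(4\nu)}$. This threshold is the geometric mean of the budgets for optimal posterior contraction and for vanishing Kullback–Leibler divergence. With $M\ll D$ evenly spread points, the learned scale collapses to zero and credible sets lose all coverage. Finally, we give an estimator with the same $O(NM^2)$ cost that is consistent for every growing budget and efficient as soon as $M\gg D$. The noise variance is unknown throughout, and for $d\le3$ so is the lengthscale.

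## 1 Introduction

Gaussian process (GP) regression uses the marginal likelihood to decide how much of the variation in a data set is signal and how much is noise. Evaluating this likelihood directly takes $O(N^3)$ operations. The sparse variational GP (SVGP) replaces it by a lower bound built from $M$ inducing points, which costs $O(NM^2)$ (Titsias, 2009; Hensman et al., 2013). Since the slack in the bound varies with the hyperparameters, maximising it biases them (Turner and Sahani, 2011). In experiments, SVGPs underfit and attribute too much of the data to noise (Bauer et al., 2016; Jankowiak et al., 2020). Reducing this bias is a main purpose of recent tighter bounds (Titsias, 2025; Bui et al., 2025).

The convergence theory of SVGPs describes how large $M$ must be for the approximate posterior to be accurate. It leaves open how large $M$ must be for the learned hyperparameters to be accurate. We answer this question for Matérn kernels in three steps:

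1. In Section 3.2, we find the sign and exact order of the bias, and hence the threshold at which the ELBO becomes statistically efficient (Theorem 1).
2. In Section 3.3, we show that a small budget makes the learned SVGP overconfident by a diverging factor (Theorem 3).
3. In Section 4, we remove both defects at the same order of computational cost (Theorem 4).

Section 2 describes the model and summarises these results. All proofs are in the appendices.

## 2 Hyperparameter Learning with Inducing Points

### 2.1 Matérn Regression and the ELBO

We observe $y=\mathbf f+\varepsilon\in\mathbb R^N$, where $\mathbf f=(f(x_i))_{i\le N}$ and the inputs lie in $\Omega=[0,1]^d$. The noise $\varepsilon\sim\mathcal N(0,v_0I)$ is independent of $f\sim\mathrm{GP}(0,\tau_0k_{a_0})$, with

$$k_a(x,x')=(2\pi)^{-d}\int e^{i\omega^\top(x-x')}(a+|\omega|^2)^{-\nu-d/2}\,d\omega .$$

The smoothness $\nu>0$ is fixed. The lengthscale is $\sqrt{2\nu/a}$, and the *signal scale* $\tau$ is proportional to the marginal variance divided by the lengthscale to the power $2\nu$. For $d\le3$, neither the variance nor the lengthscale can be estimated consistently on a bounded domain, but $\tau$ can (Zhang, 2004). It is therefore our main target.

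Let $K_a$ be the Gram matrix of $k_a$ at the inputs $X$. For a set $Z\subset\Omega$ of $M$ inducing points, put

$$Q=k_a(X,Z)k_a(Z,Z)^{-1}k_a(Z,X),\qquad R=K_a-Q .$$

After optimising the variational distribution, the ELBO is (Titsias, 2009)

$$\mathcal L(\tau,v;a,Z)=\log\mathcal N(y;0,\tau Q+vI)-\frac{\tau}{2v}\operatorname{tr}R. \tag{1}$$

The variational posterior of $\mathbf f$ is

$$\mathcal N(\hat{\mathbf f},\ \tau R+vW_Q),\qquad \hat{\mathbf f}=W_Qy,\qquad W_Q=\tau Q(\tau Q+vI)^{-1}. \tag{2}$$

Its *credible ball* is the Euclidean ball centred at $\hat{\mathbf f}$ with posterior mass $0.95$. We denote the radius by $r$.

### 2.2 Beyond Fixed Hyperparameters

Two budgets organise the existing theory. The first is the effective dimension

$$D=N^{1/b},\qquad b=1+2\nu/d .$$

Order $D$ spectral inducing variables suffice for optimal posterior contraction (Nieman et al., 2022). The second is $M_{\rm KL}=N^{d/(2\nu)}=D^{1+d/(2\nu)}$. At the true hyperparameters and for fixed $Z$, the expected Kullback–Leibler (KL) divergence to the exact posterior has the order of $\operatorname{tr}R$ (Burt et al., 2019, 2020). For space-filling points this is $NM^{-2\nu/d}$, which vanishes when $M\gg M_{\rm KL}$.

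Neither budget settles the learning problem. The location of a maximum depends on the *derivative* of the KL divergence in the hyperparameters, compared with the random fluctuation of the exact score. This comparison produces a third budget,

$$M_*=D^{1+d/(4\nu)}=\sqrt{D\,M_{\rm KL}} .$$

### 2.3 Contributions

- First, we prove a **sharp efficiency threshold** at $M_*$. The upper and lower bounds on the bias hold simultaneously over all space-filling inducing sets, so the points may be trained on the labels.
- Second, we prove a **collapse of uncertainty** below $D$. For a fixed prior, too few spectral features give conservative credible sets (Nieman et al., 2023). With evenly spread inducing points and a learned scale, the coverage instead tends to zero.
- Third, we construct a **corrected estimator** that is efficient for $M\gg D$ and restores coverage for smaller budgets.

| Budget | ELBO estimate of $\tau$ | Corrected estimate |
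|---|---|---|
| $M\ll D$ | tends to zero | error $O_P(M^{-1/2})$ |
| $D\ll M\ll M_*$ | consistent, but dominated by bias | efficient |
| $M\gg M_*$ | efficient | efficient |

## 3 Theoretical Analysis of the ELBO

### 3.1 Assumptions and Notations

The pair $(\tau,v)$ ranges over $\Theta=[0,\tau_+]\times[v_-,v_+]$, where $v_->0$ and $\theta_0=(\tau_0,v_0)$ is an interior point. The parameter $a$ ranges over $[a_-,a_+]\ni a_0$, with $a_->0$.

We allow $(\hat a,\hat Z)$ to be any function of the data. The *ELBO estimator* $\hat\theta=(\hat\tau,\hat v)$ is any maximiser of $\mathcal L(\cdot,\cdot;\hat a,\hat Z)$ over $\Theta$. Joint maximisation over all four arguments is a special case.

**Assumption 1.** The inputs are deterministic. There are constants $c_0,C_0>0$ and a sequence $h_N$ such that every closed axis-parallel cube in $\Omega$ of side $h\ge h_N$ contains between $c_0Nh^d$ and $C_0Nh^d$ inputs. Moreover, $M\to\infty$ and $\max(M,D)h_N^d\to0$.

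This implies $M=o(N)$. It covers regular grids with any such $M$. It also holds almost surely for independent inputs whose density is bounded above and away from zero, provided $M=o(N/\log N)$.

**Assumption 2.** Either $d\le3$, or the lengthscale is known, so that $a_-=a_0=a_+$.

Fix constants $c_1,C_1>0$. We call $Z$ *space-filling* if every point of $\Omega$ is within $C_1M^{-1/d}$ of $Z$. For example, one may keep a fixed fraction of the points on a grid and train the others freely. We call $Z$ *separated* if its points are at least $c_1M^{-1/d}$ apart.

The constants hidden in $\lesssim$ and $\asymp$ never depend on $N$, $M$, $a$ or $Z$. The abbreviation "whp" means with probability tending to one.

Write $K=K_{a_0}$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. In its eigenbasis, $y$ has coordinates $\sqrt{\tau_0\lambda_j+v_0}\,\xi_j$, where the $\xi_j$ are independent standard normals. Define

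$$w_j=\frac{\tau_0\lambda_j}{\tau_0\lambda_j+v_0},\qquad J=\sum_jw_j^2,\qquad S=\frac1J\sum_jw_j(\xi_j^2-1).$$

Appendix A gives $J\asymp D$, so $\sqrt{J/2}\,S$ is asymptotically standard normal by Lindeberg's theorem. The variance $2/J$ of $S$ is the Cramér–Rao bound for $\tau/\tau_0$ when $v_0$ and $a_0$ are known. We call an estimator of $\tau_0$ *efficient* if its relative error is $S+o_P(D^{-1/2})$.

### 3.2 Characterising the Bias

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $M/D\to\infty$, and $\hat Z$ is space-filling. Then*

$$\frac{\hat\tau}{\tau_0}-1=S-\beta+o_P(D^{-1/2}),\qquad 
\frac{\hat v}{v_0}-1=\frac1N\sum_j(\xi_j^2-1)+\beta'+o_P(N^{-1/2}),$$

*where whp the random variables $\beta,\beta'$ are positive and satisfy*

$$\beta\asymp(D/M)^{2\nu/d},\qquad \beta'\asymp M^{-2\nu/d}.$$

*In particular, $\hat\tau$ is efficient if and only if $M/M_*\to\infty$. For the exact marginal likelihood, the same expansions hold with $\beta=\beta'=0$.*

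The signs agree with the experiments of Bauer et al. (2016): the signal is underestimated and the noise is overestimated. Between $M_*$ and $M_{\rm KL}$, learning is efficient even though the expected KL divergence tends to infinity. For rough kernels the requirement is severe. If $\nu\le d/(2\sqrt2)$, as for the exponential kernel in the plane, then $M_*\ge N$ and no budget covered by the theorem is efficient.

Spectral features and other linear inducing variables chosen without the labels cannot improve the order of the threshold.

**Proposition 2.** *Suppose that Assumption 1 holds and $a=a_0$. In (1), let $Q$ be any deterministic matrix of rank at most $M$ with $0\preceq Q\preceq K$. If $\hat\tau-\tau_0=O_P(u_N)$ for some $u_N\to0$, then*

$$(D/M)^{2\nu/d}=O(u_N+D^{-1/2}).$$

*Thus consistency requires $M/D\to\infty$, and the rate $D^{-1/2}$ requires $M\gtrsim M_*$.*

### 3.3 Collapse Below the Effective Dimension

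When $M\ll D$, most of the uncertainty in (2) comes from the residual prior covariance $\tau R$. The ELBO penalises exactly this term, and can reduce the penalty by shrinking $\tau$.

**Theorem 3.** *Suppose that Assumption 1 holds, $M/D\to0$, and $\hat Z$ is space-filling and separated. Then whp the ELBO estimator and its variational posterior satisfy*

$$\hat\tau\asymp(M/D)^{b/2},\qquad \frac{|\mathbf f-\hat{\mathbf f}|}{r}\gtrsim(D/M)^{b/4}.$$

The credible ball thus misses the truth whp, even after inflation by any fixed factor. At the true hyperparameters and for fixed space-filling $Z$, inflation by any factor larger than one gives coverage tending to one (Theorem 4). The failure is caused by learning the scale.

Theorems 1 and 3 also hold for the tighter bound of Titsias (2025) and Bui et al. (2025), whose penalty is $\frac12\sum_i\log(1+\tau R_{ii}/v)$. Indeed, Lemma 5 gives $\max_iR_{ii}\to0$. The penalty and its first derivatives therefore change by factors $1+o(1)$, which both proofs absorb.

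## 4 Efficient Learning via Corrected Moment Equations

### 4.1 The Estimator and Its Guarantees

We use $Q$ to choose two quadratic forms in $y$, and equate them to their expectations under the full kernel. A sparse random estimate of $R$ makes these expectations cheap to evaluate. Fix $Z$ and a working value $a\in[a_-,a_+]$ without looking at $y$, and let $\kappa=NM^{-b}$.

1. Draw $NM$ independent uniform pairs $(i_l,j_l)\in\{1,\dots,N\}^2$. With $e_i$ the standard basis vectors, set
$$\hat K=Q+\frac NM\sum_lR_{i_lj_l}e_{i_l}e_{j_l}^\top .$$
2. Let $A_\gamma=Q(Q+\gamma I)^{-2}$, and let $B$ be the orthogonal projection onto the null space of $Q$. With $\gamma=1+\kappa$, solve the linear system
$$\begin{aligned}y^\top A_\gamma y&=\tau\operatorname{tr}(A_\gamma\hat K)+v\operatorname{tr}A_\gamma,\\ y^\top By&=\tau\operatorname{tr}(B\hat K)+v\operatorname{tr}B,\end{aligned}\tag{3}$$
and call the solution $(\tau_1,v_1)$.
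3. Solve (3) again with $\gamma=\kappa+v_1/\tau_1$, and return the solution $(\tilde\tau,\tilde v)$.

Both systems have unique positive solutions whp. On the complementary event, the output may be arbitrary.

A thin eigendecomposition of $Q$ costs $O(NM^2)$. Afterwards, each entry of $R$, $A_\gamma$ or $B$ costs $O(M)$. The total cost is therefore $O(NM^2)$.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and $Z$ is space-filling. Let $m=\min(M,D)$.*

1. *We have $\tilde\tau-\tau_0=O_P(m^{-1/2})$ and $\tilde v-v_0=o_P(1)$.*
2. *If $M/D\to\infty$, then $\tilde\tau$ is efficient.*
3. *Evaluate (2) at $(\tilde\tau,\tilde v)$ or at $(\tau_0,v_0)$. For every fixed $L>1$, whp*
$$|\mathbf f-\hat{\mathbf f}|\le Lr,\qquad r^2/N\asymp m^{-2\nu/d}.$$

For example, take $d=3$ and $\nu=3/2$. Efficiency of the ELBO requires $M\gg N^{3/4}$, whereas $M\gg N^{1/2}$ suffices for the corrected estimator. At these thresholds, $NM^2$ is $N^{5/2}$ and $N^2$, respectively.

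### 4.2 Related Approaches

Nieman and Szabó (2025) prove adaptive contraction rates when hyperparameters are selected by the ELBO. Their results concern recovery of the function rather than the distribution of the hyperparameter estimates. Xun (2026) studies the KL divergence for a given model when inducing variables may depend on the responses. Stein (2014) shows that low-rank covariance models can approximate spatial likelihoods poorly.

For the exact likelihood with noise, Chen et al. (2000) treat the Ornstein–Uhlenbeck process, and Tang et al. (2021) treat Matérn kernels under assumptions on the eigenvalues. The irrelevance of the working lengthscale for $d\le3$ is known in the noiseless model (Zhang, 2004; Kaufman and Shaby, 2013).

The system (3) is a low-rank version of the quadratic estimators of Rao (1971). Inexpensive unbiased estimating equations for GPs were developed by Stein et al. (2013) and Sun and Stein (2016). Theorem 4 shows that this idea attains efficiency at rank just above the effective dimension.

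## 5 Conclusion

Hyperparameter learning has its own inducing-point threshold, strictly between those for posterior contraction and KL convergence. Below the effective dimension, it also makes the SVGP overconfident. Both effects come from the training objective, since corrected moment equations avoid them with the same inducing points.

Our results assume a correctly specified model with known smoothness. Theorems 1 and 4 require a known lengthscale when $d\ge4$. Inducing points may be trained in Theorems 1 and 3, but we have not proved that unconstrained training preserves the geometric conditions imposed there.

## Appendix A. Technical Background

Put

$$s=\nu+d/2,\qquad \kappa=NM^{-b}=(D/M)^b,\qquad T=\kappa M=D(D/M)^{b-1}.$$

For symmetric matrices, $A\lesssim A'$ means $A\preceq CA'$, and $A+\gamma$ means $A+\gamma I$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Let $\Sigma_0=\tau_0K+v_0$. All statements are for large $N$.

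### A.1 Three elementary tools

*Concentration.* For $c_j\ge0$, the sum $\sum c_j\xi_j^2$ has mean $\sum c_j$ and variance at most $2\max c_j\sum c_j$. We use this with Chebyshev's inequality.

*Uniformity.* Let $F$ be a smooth function on a fixed rectangle in $\mathbb R^2$, with values in any Euclidean space. The fundamental theorem of calculus in each variable gives

$$\sup|F|^2\lesssim\int\big(|F|^2+|\partial_1F|^2+|\partial_2F|^2+|\partial_1\partial_2F|^2\big). \tag{4}$$

Second-moment bounds for a random function and its derivatives therefore control its supremum. The same holds on an interval.

*A common majorant.* If $A\succeq0$, $A\lesssim K$ and $\|A\|\lesssim\gamma$, then

$$A\lesssim\gamma K(K+\gamma)^{-1}. \tag{5}$$

To see this, split $u=u_1+u_2$ with $u_1=\gamma(K+\gamma)^{-1}u$. Then $u^\top Au\lesssim u_1^\top Ku_1+\gamma|u_2|^2=\gamma u^\top K(K+\gamma)^{-1}u$.

### A.2 Kernel matrices

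The reproducing kernel Hilbert space of $k_a$ is $H^s(\mathbb R^d)$, and its norms $\|\cdot\|_a$ are equivalent uniformly in $a$. The orthogonal complement of the span of $\{k_a(\cdot,z):z\in Z\}$ consists of the functions vanishing on $Z$. Hence

$$u^\top Ru=\sup\{(u^\top g(X))^2:\ g|_Z=0,\ \|g\|_a\le1\}. \tag{6}$$

We use two standard facts about Sobolev spaces.

**(F1)** On a cube $\mathcal B$ of side $h\le1$, each $g\in H^s$ has a polynomial approximation $p$ of degree less than $s$ with
$$\sup_{\mathcal B}|g-p|^2\lesssim h^{2s-d}|g|_{s,\mathcal B}^2 .$$
Here $|g|_{s,\mathcal B}$ is the Sobolev–Slobodeckij seminorm. Its squares sum to $O(\|g\|_a^2)$ over cubes with disjoint interiors. This follows from the Bramble–Hilbert lemma (Dupont and Scott, 1980), Sobolev embedding and scaling.

**(F2)** Fix a smooth bump with values in $[0,1]$, supported inside a unit cube and equal to one on the concentric cube of side $1/2$. Let $\phi_l$ be disjoint copies rescaled to side $h\le1$. Then $\|\sum c_l\phi_l\|_a^2\lesssim h^{d-2s}\sum c_l^2$. For integer orders this follows by differentiation. Hölder's inequality in the Fourier domain gives the other orders.

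**Lemma 5.** *Under Assumption 1, the following hold.*

*(a) We have $K_a\asymp K$ and $\lambda_j\lesssim Nj^{-b}$. For some $c>0$ and all $j\le ch_N^{-d}$, also $\lambda_j\gtrsim Nj^{-b}$.*

*(b) If $Z$ is space-filling, then $\|R\|\lesssim\kappa$, $\max_{ij}|R_{ij}|\lesssim M^{1-b}$ and $\operatorname{tr}R\asymp T$. Consequently, $Q+\gamma\asymp K+\gamma$ whenever $\gamma\gtrsim\kappa$.*

*(c) If $Z$ is separated, then $Q$ has $M$ nonzero eigenvalues, all $\gtrsim\kappa$.*

*(d) Whp, $\varepsilon^\top R\varepsilon\asymp T$ simultaneously for all $a$ and all space-filling $Z$.*

With $n_\gamma=(N/\gamma)^{1/b}$, part (a) and $b>1$ imply

$$\sum_j\frac{\lambda_j}{\lambda_j+\gamma}\le\sum_j\log\Big(1+\frac{\lambda_j}\gamma\Big)\lesssim n_\gamma,\qquad \#\{j:\lambda_j\ge\gamma\}\gtrsim n_\gamma. \tag{7}$$

The second bound requires $n_\gamma\to\infty$ and $n_\gamma h_N^d\to0$, which hold wherever we use it. In particular, $J\asymp D$.

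*Proof.* The upper bounds follow the scattered-zeros argument of Narcowich et al. (2005). By equivalence of norms on polynomials, there is $\eta>0$ with the following property. On a cube of side $h$, any polynomial of degree less than $s$ has at least half its maximal modulus throughout some subcube of side $\eta h$.

*Parts (a) and (b).* Comparing spectral densities gives $K_a\asymp K$. Tile $\Omega$ by cubes of side $h\asymp M^{-1/d}$, large enough that every subcube of side $\eta h$ meets $Z$. If $g|_Z=0$, the polynomial in (F1) satisfies $\sup_{\mathcal B}|p|\le2\sup_{\mathcal B}|g-p|$. Therefore $\sup_{\mathcal B}g^2\lesssim h^{2s-d}|g|_{s,\mathcal B}^2$, and

$$g(x_i)^2\lesssim M^{1-b}\|g\|_a^2,\qquad |g(X)|^2\lesssim Nh^{2s}\|g\|_a^2\asymp\kappa\|g\|_a^2 .$$

By (6) and $R\succeq0$, this gives the upper bounds in (b). Since $Q$ has rank at most $M$, Weyl's inequality gives

$$\operatorname{tr}R\ge M\lambda_{2M}(K_a). \tag{8}$$

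The bound on $R_{ii}$ did not use Assumption 1. Applying it and (8) to inducing grids of all sizes yields $\lambda_j\lesssim Nj^{-b}$. Bounded $j$ are covered by $\operatorname{tr}K\lesssim N$.

For the lower bound, tile $\Omega$ by between $j$ and $2^dj$ equal cubes and put a bump in each. Assumption 1 and (F2) give $|g(X)|^2\gtrsim Nj^{-b}\|g\|_a^2$ on their span. The min–max principle proves (a), and (8) then completes (b).

*Part (c).* Let $g$ lie in the span of the $k_a(\cdot,z)$. It is the minimum-norm interpolant of its values on $Z$. Comparison with disjoint bumps centred at $Z$ gives $\|g\|_a^2\lesssim M^{b-1}\sum_zg(z)^2$.

Tile $\Omega$ by cubes of side $h\asymp xM^{-1/d}$, where $x$ is a small constant, so that each cube contains at most one point of $Z$. Every subcube of side $\eta h$ contains $\gtrsim Nh^d$ inputs. Thus (F1) gives

$$\sup_{\mathcal B}g^2\lesssim\frac1{Nh^d}\sum_{x_i\in\mathcal B}g(x_i)^2+h^{2s-d}|g|_{s,\mathcal B}^2 .$$

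Summing, we obtain $\|g\|_a^2\lesssim x^{-d}\kappa^{-1}|g(X)|^2+x^{2s-d}\|g\|_a^2$. For small $x$ the last term can be absorbed. The evaluation map on this $M$-dimensional span therefore has squared singular values $\gtrsim\kappa$. These are the nonzero eigenvalues of $Q$.

*Part (d).* By (5), every such $R$ is bounded by a constant times the fixed matrix $\kappa K(K+\kappa)^{-1}$. This matrix has trace $O(T)$ and norm at most $\kappa=o(T)$, which proves the upper bound.

For the lower bound, tile $\Omega$ by $n$ equal cubes, with $2M\le n\le2^{d+1}M$, and put a bump $\phi_l$ in each. The variables $\chi_l=\varepsilon^\top\phi_l(X)$ are independent centred normals with variances $\asymp N/M$. For a small constant $c$, whp at least $3n/4$ of them satisfy $\chi_l^2\ge cN/M$. This event does not involve $Z$ or $a$.

For any $Z$, let $\mathcal I$ index the cubes whose interiors avoid $Z$. Then $|\mathcal I|\ge n/2$. Apply (6) and (F2) to $g=\sum_{l\in\mathcal I}\chi_l\phi_l$, after normalisation. On the event above,

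$$\varepsilon^\top R\varepsilon\gtrsim M^{1-b}\sum_{l\in\mathcal I}\chi_l^2\gtrsim M^{1-b}N=T.\qquad\blacksquare$$

### A.3 The influence of the lengthscale

**Lemma 6.** *Let $\Delta=K_a-K$. Under Assumptions 1 and 2, there is a deterministic matrix $0\preceq K'\lesssim K$ such that $\pm\Delta\lesssim K'$ for all $a$ and, whenever $n_\gamma\ge1$,*

$$\|(K+\gamma)^{-1/2}\Delta(K+\gamma)^{-1/2}\|_1\lesssim\operatorname{tr}\big(K'(K+\gamma)^{-1}\big)\lesssim n_\gamma^{1/3}.$$

*Proof.* If the lengthscale is known, take $K'=0$. Otherwise, let $K'$ be the Gram matrix for the spectral density $(1+|\omega|^2)^{-s-1}$. The mean value theorem in $a$, applied to the spectral densities, gives $\pm\Delta\lesssim K'$. Evaluating this order relation in an eigenbasis of the matrix on the left gives the first inequality.

Let $\mathcal E:H^s(\Omega)\to\mathbb R^N$ be evaluation and let $\iota:H^{s+1}(\Omega)\to H^s(\Omega)$ be the embedding, with both spaces carrying their kernel norms. Then $K=\mathcal E\mathcal E^*$ and $K'=\mathcal E\iota\iota^*\mathcal E^*$. The $j$th singular value of $\iota$ is $O(j^{-1/d})$ (Edmunds and Triebel, 1996, Section 3.3). Von Neumann's trace inequality and $d\le3$ give

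$$\operatorname{tr}\big(K'(K+\gamma)^{-1}\big)\lesssim\sum_jj^{-2/3}\min\{1,(n_\gamma/j)^b\}\lesssim n_\gamma^{1/3}.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 1

In this appendix $\kappa\to0$, $T=o(D)$ and $\kappa D=o(T)$. For $\theta=(\tau,v)$, write

$$\Sigma=\tau K+v,\qquad \Sigma_Q=\tau Q+v,\qquad W=\tau K\Sigma^{-1},\qquad \alpha=\Sigma^{-1}y .$$

Let $\ell(\theta)=\log\mathcal N(y;0,\Sigma)$ and $\Gamma=\ell-\mathcal L$. We use the derivatives $\partial_1=\tau\partial_\tau$ and $\partial_2=v\partial_v$.

**Lemma 7.** *Put $G=\tau v^{-2}\varepsilon^\top R\varepsilon$. Uniformly over $a$, space-filling $Z$, and $\theta$ in a fixed compact rectangle in $(0,\infty)^2$,*

$$y^\top(\Sigma_Q^{-1}-\Sigma^{-1})y=o_P(D),\qquad 2\,\partial\Gamma=(G,-2G)^\top+o_P(T+\sqrt D).$$

*Proof.* Lemma 5 gives $\Sigma_Q\asymp\Sigma\asymp\Sigma_0$. Let $E=K-Q=R-\Delta$ and $\rho=\tau/v$. By the resolvent identity,

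$$2\Gamma=\tau\alpha^\top R\alpha-\tau\alpha^\top\Delta\alpha+\tau^2\al^{}\!\!{}^{}\ \!\!\!\!\!\!\!\!\!\!\phantom{.}$$

is the sum of four terms:

$$2\Gamma=\tau\alpha^\top R\alpha-\tau\alpha^\top\Delta\alpha+\tau^2\alpha^\top E\Sigma_Q^{-1}E\alpha+\psi(\rho), \tag{9}$$

where $\psi(\rho)=\log\det(I+\rho Q)-\log\det(I+\rho K)+\rho\operatorname{tr}R$. The first three sum to $y^\top(\Sigma_Q^{-1}-\Sigma^{-1})y$. Note that $\partial_1\alpha=-W\alpha$ and $\partial_2\alpha=-\alpha+W\alpha$.

*First term.* We have $v\alpha=\varepsilon+\zeta$, with $\zeta=(I-W)\mathbf f-W\varepsilon$. Each eigenvalue of $W$ and of $I-W$ is within a constant factor of its value at $\theta_0$. Hence

$$\mathbb E\sup_\theta\big(|\zeta|^2+|W\alpha|^2\big)\lesssim\sum_jw_j\lesssim D .$$

Both $\zeta^\top R\zeta$ and $(W\alpha)^\top R(W\alpha)$ are thus $O_P(\kappa D)=o_P(T)$. By Lemma 5(d) and Cauchy–Schwarz,

$$\tau\alpha^\top R\alpha=G+o_P(T),\qquad \alpha^\top RW\alpha=o_P(T).$$

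The two derivatives of the first term are therefore $G+o_P(T)$ and $-2G+o_P(T)$.

*Second term.* Let $u\in\{\alpha,W\alpha\}$. This vector and its derivatives in $\theta$ have covariance $\lesssim\Sigma_0^{-1}$. Applying (4) to $K'^{1/2}u$ and using Lemma 6 gives $\sup_\theta u^\top K'u=O_P(D^{1/3})$. We can write $\Delta=K'^{1/2}A K'^{1/2}$ with $\|A\|\lesssim1$. Thus the second term and its first derivatives are $O_P(D^{1/3})$.

*Third term.* We have $0\preceq-\partial_k\Sigma_Q^{-1}\preceq\Sigma_Q^{-1}\lesssim\Sigma_0^{-1}$. The third term and its first derivatives are therefore bounded by a constant times

$$\max_u|\Sigma_0^{-1/2}Eu|^2\lesssim\max_u\big(\kappa\,u^\top Ru+u^\top K'u\big)=o_P(T)+O_P(D^{1/3}).$$

Here we used $\|R\|\lesssim\kappa$, the factorisation of $\Delta$, and $K'\lesssim\Sigma_0$.

*Fourth term.* We have $\partial_1\psi=-\partial_2\psi=\rho\psi'(\rho)$, and

$$\psi'(\rho)=\operatorname{tr}R-\operatorname{tr}[(I-W_Q)E(I-W)]=\operatorname{tr}[R(W+W_Q-WW_Q)]+v^2\operatorname{tr}[\Sigma_Q^{-1}\Delta\Sigma^{-1}].$$

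The first trace is $O(\kappa D)=o(T)$ by (7). The second is $O(D^{1/3})$ by Lemma 6, since $\Sigma_0^{1/2}\Sigma^{-1}\Sigma_Q^{-1}\Sigma_0^{1/2}$ has bounded norm. $\blacksquare$

**Step 1: $\hat\tau$ stays away from zero.** Fix $v$ and let $F(\tau)=-2\mathcal L-N\log(2\pi v)$. By Lemma 7 and (7), whp

$$F(\tau_0)\le y^\top(\tau_0K+v)^{-1}y+C'D,$$

uniformly in $v,a,Z$. If $\tau\le x$, then $\tau Q\preceq CxK$, so $F(\tau)\ge y^\top(CxK+v)^{-1}y$. The difference between these two quadratic forms is

$$\sum_j(\tau_0\lambda_j+v_0)\xi_j^2\Big(\frac1{Cx\lambda_j+v}-\frac1{\tau_0\lambda_j+v}\Big).$$

For small $x$, every summand is nonnegative, and those with $\lambda_j\ge1/x$ are $\gtrsim\xi_j^2/x$. By (7), the sum is whp $\gtrsim Dx^{1/b-1}$. This exceeds $C'D$ for a sufficiently small fixed $x$. Hence $\hat\tau\ge x$ whp, and we may work on a fixed compact rectangle in $(0,\infty)^2$.

**Step 2: the exact score.** Define

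$$z_j=\frac{(\tau\lambda_j,\ v)^\top}{\tau\lambda_j+v},\qquad \delta=\Big(\frac{\tau_0}\tau-1,\ \frac{v_0}v-1\Big)^\top,\qquad \pi_j=\frac{\tau_0\lambda_j+v_0}{\tau\lambda_j+v}=1+z_j^\top\delta .$$

Differentiation gives

$$2\,\partial\ell=U+\mathcal J\delta,\qquad U=\sum_jz_j\pi_j(\xi_j^2-1),\qquad \mathcal J=\sum_jz_jz_j^\top. \tag{10}$$

By (7), $\mathcal J_{11}\asymp D$, $0\le\mathcal J_{12}\lesssim D$ and $\mathcal J_{22}=N-O(D)$. Since $D=o(N)$,

$$\delta^\top\mathcal J\delta\gtrsim D\delta_1^2+N\delta_2^2 .$$

The coefficients in $U_1$ and their derivatives are $O(w_j)$, while those in $U_2$ are $O(1)$. By (4), $U_1$ and its gradient are uniformly $O_P(\sqrt D)$. Likewise, $U_2$ and its gradient are uniformly $O_P(\sqrt N)$.

**Step 3: consistency.** Moving a coordinate of $\hat\theta$ towards its true value cannot increase $\mathcal L$. Hence $\delta^\top\partial\mathcal L\le0$ at $\hat\theta$, even on the boundary. Lemma 7, Lemma 5(d) and (10) give

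$$D\delta_1^2+N\delta_2^2\le|\delta_1|\,O_P(\sqrt D+T)+|\delta_2|\,O_P(\sqrt N+T).$$

It follows that $|\delta|=O_P(D^{-1/2}+T/D)=o_P(1)$. In particular, $\hat\theta$ is interior whp.

**Step 4: expansion.** At $\hat\theta$, stationarity reads

$$U+\mathcal J\delta=(G,-2G)^\top+o_P(T+\sqrt D).$$

The second row gives $\delta_2=O_P(N^{-1/2}+T/N)$. Thus $\mathcal J_{12}\delta_2=o_P(\sqrt D+T)$. Solving the first row and substituting into the second yields

$$-\delta_1=\frac{U_1-G}{\mathcal J_{11}}+o_P\Big(\frac1{\sqrt D}+\frac TD\Big),\qquad
-\delta_2=\frac{U_2+(2+\mathcal J_{12}/\mathcal J_{11})G}{N}+o_P\Big(\frac1{\sqrt N}+\frac TN\Big).$$

Consistency and the gradient bounds give

$$U_1=JS+o_P(\sqrt D),\qquad \mathcal J_{11}=J(1+o_P(1)),\qquad U_2=\sum_j(\xi_j^2-1)+o_P(\sqrt N).$$

The relative errors of $\hat\tau$ and $\hat v$ are $-\delta_k(1+o_P(1))$. Finally, $G\asymp T$ whp by Lemma 5(d). Absorbing the remainders $o_P(T/D)$ and $o_P(T/N)$ into $\beta$ and $\beta'$ proves the expansions.

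Efficiency is equivalent to $T=o(\sqrt D)$, that is, to $M/M_*\to\infty$. For the exact likelihood, repeat the proof with $Q=K_a$ and $R=0$. Every term involving $T$ then disappears. $\blacksquare$

## Appendix C. Proof of Proposition 2

Let $t=\operatorname{tr}R$. By (8) and Lemma 5(a), $T\lesssim t\lesssim N$. Represent $y=y_Q+y_R$, with independent summands

$$y_Q\sim\mathcal N(0,\tau_0Q+v_0),\qquad y_R\sim\mathcal N(0,\tau_0R).$$

Put $A_1=\tau Q\Sigma_Q^{-2}$ and $A_2=v\Sigma_Q^{-2}$. Then

$$2\partial_k\mathcal L=y^\top A_ky-\operatorname{tr}(A_k\Sigma_Q)+(-1)^k\tau t/v,\qquad k=1,2.$$

We work on $[\tau_0/2,\tau_+]\times[v_-,v_+]$, which contains $\hat\theta$ whp. Since $Q\preceq K$, bounds (4) and (7) show that the centred forms $y_Q^\top A_1y_Q$ and $y_Q^\top A_2y_Q$ are uniformly $O_P(\sqrt D)$ and $O_P(\sqrt N)$. The cross terms $y_Q^\top A_ky_R$ and their derivatives have variance $O(t)$, so they are uniformly $O_P(\sqrt t)$.

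Moreover, $\operatorname{tr}(A_1Q)$, $\operatorname{tr}(A_2Q)$ and $\operatorname{tr}A_1$ are $O(D)$, while $\operatorname{tr}A_2\gtrsim N$. At $\hat\theta$ we therefore have

$$2\partial_2\mathcal L\ge(v_0-\hat v)\operatorname{tr}A_2-O_P(\sqrt N+Du_N).$$

If $\hat v<v_0$, optimality makes the left side nonpositive. Hence $(v_0-\hat v)_+=O_P(N^{-1/2}+Du_N/N)$.

Whp $\hat\tau$ is interior, so $\partial_1\mathcal L=0$. Since $\|A_1\|\le1/(4v)$, this implies

$$\frac{\hat\tau t}{\hat v}\le\frac{|y_R|^2}{4\hat v}+O_P(\sqrt D+\sqrt t+Du_N).$$

By Markov's inequality, $|y_R|^2\le2\tau_0t$ with probability at least $1/2$. Also, $\hat\tau\ge3\tau_0/4$ whp. For a sufficiently large constant $C$, we thus have $t\le C(\sqrt D+\sqrt t+Du_N)$ on an event of positive probability. This inequality is deterministic, so $T\lesssim t=O(\sqrt D+Du_N)$. Dividing by $D$ proves the claim. $\blacksquare$

## Appendix D. Proof of Theorem 3

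Now $\kappa\to\infty$. All bounds below hold whp, simultaneously over $a$ and the permitted $Z$. Let $P$ project onto the range of $Q$, and let $Q^\dagger$ be its pseudoinverse.

For each fixed $x>0$, concentration, (7) and $K_a\asymp K$ give

$$\mathbf f^\top(K_a+x\kappa)^{-1}\mathbf f\asymp x^{-1/b}M, \tag{11}$$

with constants independent of $x$.

**Step 1: $y^\top Q^\dagger y\asymp M$.** Lemma 5(b) and (11) give $\mathbf f^\top(Q+\kappa)^{-1}\mathbf f\lesssim M$. Together with Lemma 5(c), this implies

$$\mathbf f^\top Q^\dagger\mathbf f\lesssim M,\qquad |(I-P)\mathbf f|^2\lesssim\kappa M .$$

Conversely, $Q\preceq K_a$ gives

$$cx^{-1/b}M\le\mathbf f^\top(Q+x\kappa)^{-1}\mathbf f\le\mathbf f^\top Q^\dagger\mathbf f+CM/x .$$

Since $b>1$, a sufficiently large fixed $x$ yields $\mathbf f^\top Q^\dagger\mathbf f\gtrsim M$.

Applying (5) to $\kappa P$ gives $P\lesssim K(K+\kappa)^{-1}$. Thus $|P\varepsilon|^2\lesssim M$ and $\varepsilon^\top Q^\dagger\varepsilon\lesssim M/\kappa=o(M)$. The triangle inequality proves the claim.

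**Step 2: the learned scale.** Let $q_1\ge\dots\ge q_M$ be the nonzero eigenvalues of $Q$, and let $\bar y_j$ be the corresponding coordinates of $y$. For fixed $v$, the function $-2\mathcal L$ equals a constant plus

$$F(\tau)=\sum_{j\le M}\frac{\bar y_j^2}{\tau q_j+v}+\sum_{j\le M}\log\Big(1+\frac{\tau q_j}v\Big)+\frac\tau v\operatorname{tr}R .$$

Lemma 5 gives $\kappa\lesssim q_j\lesssim\kappa(M/j)^b$. The middle sum is therefore between $0$ and $O(M\log\kappa)$. By Step 1,

$$F(\tau)\gtrsim\frac M{\tau+1/\kappa}+\tau\kappa M,\qquad F(\kappa^{-1/2})\lesssim M\sqrt\kappa .$$

Every minimiser consequently satisfies $\hat\tau\asymp\kappa^{-1/2}=(M/D)^{b/2}$.

**Step 3: coverage.** The covariance in (2) has trace at most $\hat\tau\operatorname{tr}R+v_+M\lesssim M\sqrt\kappa$. Markov's inequality gives $r^2\lesssim M\sqrt\kappa$.

The mean $\hat{\mathbf f}$ lies in the range of $Q$, and $\hat{\mathbf f}^\top Q^\dagger\hat{\mathbf f}\le y^\top Q^\dagger y\lesssim M$. Insert $u=\hat{\mathbf f}$ into the identity

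$$\mathbf f^\top(Q+\gamma)^{-1}\mathbf f=\min_{u\in\operatorname{range}Q}\big\{u^\top Q^\dagger u+|\mathbf f-u|^2/\gamma\big\}.$$

With $\gamma=x\kappa$, bound (11) gives

$$cx^{-1/b}M\le CM+\frac{|\mathbf f-\hat{\mathbf f}|^2}{x\kappa}.$$

A sufficiently small fixed $x$ yields $|\mathbf f-\hat{\mathbf f}|^2\gtrsim\kappa M$. Hence $|\mathbf f-\hat{\mathbf f}|/r\gtrsim\kappa^{1/4}$. $\blacksquare$

## Appendix E. Proof of Theorem 4

Let $\bar\gamma=1+\kappa$ and $\gamma_0=v_0/\tau_0$. Then $n_{\bar\gamma}\asymp m$ and $\bar\gamma m\asymp Nm^{1-b}=o(N)$. For a deterministic symmetric matrix $A$, the estimate $\operatorname{tr}(A\hat K)$ is unbiased for $\operatorname{tr}(AK_a)$. By Lemma 5(b),

$$\operatorname{Var}\operatorname{tr}(A\hat K)\le\frac NM\sum_{ij}A_{ij}^2R_{ij}^2\lesssim\kappa M^{1-b}\|A\|_F^2 . \tag{12}$$

### E.1 Consistency

The following bounds are uniform for $\gamma/\bar\gamma$ in any fixed compact subinterval of $(0,\infty)$. Lemma 5 gives $\Sigma_0\lesssim Q+\gamma\asymp K+\bar\gamma$. By (7), $Q$ therefore has $\gtrsim m$ eigenvalues above $\gamma$, and

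$$\operatorname{tr}(A_\gamma K_a)\asymp m,\quad \operatorname{tr}A_\gamma\lesssim\frac m{\bar\gamma},\quad \|A_\gamma\|_F^2\lesssim\frac m{\bar\gamma^2},\quad \|\Sigma_0^{1/2}A_\gamma\Sigma_0^{1/2}\|_F^2\lesssim m .$$

The upper bounds also hold for derivatives in $\log\gamma$. Put $\Xi(\gamma)=y^\top A_\gamma y-\operatorname{tr}(A_\gamma\Sigma_0)$. By (4), both $\Xi$ and $\gamma\Xi'$ are uniformly $O_P(\sqrt m)$.

By (4) and (12), the sampling error in $\operatorname{tr}(A_\gamma\hat K)$ is $o_P(\sqrt m)$. Since $A_\gamma\lesssim(K+\bar\gamma)^{-1}$, Lemma 6 gives $\operatorname{tr}(A_\gamma\Delta)=O(m^{1/3})$. The left side minus the right side of the first equation in (3), evaluated at $\theta_0$, is thus

$$E_1=\Xi(\gamma)+o_P(\sqrt m).$$

For the second equation, $BQ=0$ implies $B\Sigma_0B\lesssim B(R+I)B$. Hence $\operatorname{Var}(y^\top By)\lesssim\kappa T+N\lesssim\bar\gamma N$. Also $B\preceq\bar\gamma(Q+\bar\gamma)^{-1}$, so $\operatorname{tr}(B\Delta)=O(\bar\gamma m^{1/3})$. Together with (12), this shows that its residual at $\theta_0$ is

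$$E_2=O_P\big(\sqrt{\bar\gamma N}+\bar\gamma m^{1/3}\big).$$

In particular, $E_2$ is both $o_P(N)$ and $O_P(\bar\gamma\sqrt N)$. Moreover, $\operatorname{tr}B\sim N$ and $\operatorname{tr}(B\hat K)=O_P(T+\sqrt{\kappa N})=o_P(N)$. Eliminating $v$ from (3) gives

$$\tau-\tau_0=\frac{E_1-E_2\operatorname{tr}A_\gamma/\operatorname{tr}B}{\operatorname{tr}(A_\gamma\hat K)-\operatorname{tr}(B\hat K)\operatorname{tr}A_\gamma/\operatorname{tr}B}=\frac{\Xi(\gamma)}{\operatorname{tr}(A_\gamma K_a)}+o_P(m^{-1/2}). \tag{13}$$

Thus $\tau-\tau_0=O_P(m^{-1/2})$, and the second equation gives $v-v_0=o_P(1)$.

These conclusions apply first to $(\tau_1,v_1)$. The updated value $\hat\gamma=\kappa+v_1/\tau_1$ then has $\hat\gamma/\bar\gamma$ in a fixed compact interval whp. By uniformity, they also apply to $(\tilde\tau,\tilde v)$.

### E.2 Efficiency

If $M/D\to\infty$, then $\hat\gamma\to\gamma_0$ in probability. The derivative bounds allow us to replace $\hat\gamma$ by $\gamma_0$ in (13).

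Put $H=K+\gamma_0$, $H_Q=Q+\gamma_0$ and $A_*=KH^{-2}$. With $Y=H_Q^{-1}-H^{-1}=H_Q^{-1}(R-\Delta)H^{-1}$, we have

$$A_{\gamma_0}-A_*=Y-\gamma_0(H_Q^{-1}Y+YH^{-1}).$$

Since $H_Q\asymp H$, Lemmas 5 and 6 show that $H^{1/2}YH^{1/2}$ has bounded operator norm and trace norm $O(T+D^{1/3})=o(D)$. The matrices $H^{1/2}H_Q^{-1}H^{-1/2}$ and $H^{-1}$ have bounded norm. The same two bounds therefore hold for $H^{1/2}(A_{\gamma_0}-A_*)H^{1/2}$, and its squared Frobenius norm is $o(D)$.

Since $\Sigma_0=\tau_0H$, it follows that

$$\Xi(\gamma_0)=y^\top A_*y-\operatorname{tr}(A_*\Sigma_0)+o_P(\sqrt D)=\tau_0JS+o_P(\sqrt D).$$

Likewise, $\operatorname{tr}(A_{\gamma_0}K_a)=\operatorname{tr}(A_*K)+o(D)=J+o(D)$. Substitution into (13) proves efficiency.

### E.3 Coverage

Let $W_0=Q(Q+\gamma_0)^{-1}$ and $V=\tau_0\operatorname{tr}R+v_0\operatorname{tr}W_0$. Applying Lemma 5 and (7) separately for $\kappa\le1$ and $\kappa>1$ gives $V\asymp\bar\gamma m$.

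The error $\mathbf f-W_0y$ is centred Gaussian with covariance

$$C_e=\tau_0(I-W_0)K(I-W_0)+v_0W_0^2 .$$

We have $K=Q+R-\Delta$ and $(I-W_0)^2\lesssim\bar\gamma(K+\bar\gamma)^{-1}$. Using Lemma 6,

$$\operatorname{tr}C_e=v_0\operatorname{tr}W_0+\tau_0\operatorname{tr}\big((I-W_0)^2(R-\Delta)\big)\le V+O(\bar\gamma m^{1/3}).$$

Since $K\lesssim Q+R$, we also have $\|C_e\|\lesssim\bar\gamma=o(V)$. Concentration gives $|\mathbf f-W_0y|^2\le V(1+o_P(1))$.

Replacing $\gamma_0$ by the consistent estimate $\tilde v/\tilde\tau$ moves the mean by at most $o_P(1)\,|W_0(I-W_0)y|$. This is $o_P(\sqrt V)$, because

$$\mathbb E|W_0(I-W_0)y|^2\lesssim\operatorname{tr}W_0+\operatorname{tr}R\lesssim V .$$

At either choice of hyperparameters, the covariance in (2) has trace $V(1+o_P(1))$ and norm $o_P(V)$. Concentration under the variational posterior gives $r^2=V(1+o_P(1))$. Both claims follow, since $V/N\asymp m^{-2\nu/d}$. $\blacksquare$
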